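\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf Optimal Unbiased One-Bit Quantization for\\ Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Random Fourier features (RFF) turn the Gaussian kernel $K$ into an inner product, and quantization makes them cheap to store. Li and Li (2021) compared two quantizers for RFF. Lloyd-Max (LM) quantization has small variance but is biased. Stochastic rounding is unbiased, but with one bit its variance is $4-K^2$ per feature. We ask how much of this variance unbiasedness really requires.

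\medskip\noindent We construct an unbiased one-bit scheme with variance $2-K^2$. It applies the same quantizer to all data points, does not depend on the kernel parameter $\gamma$, and counts about $6.5\%$ of the features with a negative sign. We prove that $2-K^2$ is the exact minimum, at every value of $K$, among unbiased weighted inner products of $\pm1$ bits obtained by quantizing the RFF phase. When the dimension and $\gamma$ are large, even an arbitrary $\pm1$ feature map cannot go below $1.82-K^2$. For deterministic $b$-bit quantizers, we give nearly matching bounds in terms of the LM distortion. The construction is a symmetric form of a theorem of Krivine, and shows that the real symmetric Grothendieck constant of order two equals $\sqrt2$.
\end{abstract}

\section{Introduction}

Kernel methods on large datasets are often run on random features, and storing those features can be the main memory cost. The most compact choice is one bit per feature, for which a kernel evaluation is a count of agreeing bits. If the estimator is unbiased, the memory needed for a given mean squared error is proportional to its variance. In this paper we find the smallest possible variance.

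\subsection{Gaussian Kernel and Random Fourier Features (RFF)}

We use the setting of \citet{LL}. The data points $u,v\in\mathbb R^d$, $d\ge2$, are unit vectors with correlation $\rho=u^Tv$, and the kernel is
\[
K=K(u,v)=e^{-\gamma^2\|u-v\|^2/2}=e^{-\gamma^2(1-\rho)}.
\]
Draw $w\sim N(0,I_d)$ and $\tau\sim uniform(0,2\pi)$ independently, and call
\[
\theta_u=\gamma w^Tu+\tau \pmod{2\pi}
\]
the \emph{phase} of $u$. The RFF of \citet{RR} is $\sqrt2\cos\theta_u$, and $2\cos\theta_u\cos\theta_v$ is unbiased for $K$.

\subsection{Quantized RFF}

\citet{ZMDR} compress RFF by stochastic rounding (StocQ). \citet{LL} computed its variance, which with $m$ one-bit features is $(4-K^2)/m$. They proposed the Lloyd-Max quantizer LM-RFF, which has much smaller variance and does not depend on $\gamma$. Its bias does not vanish as $m$ grows. Their ``debiased variance'' corrects for the bias by a factor that depends on the unknown $\rho$, so it is a tool of analysis and does not give an estimator.

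The binary codes of \citet{RL} and the periodic embeddings of \citet{BRM} also estimate a distorted kernel. \citet{SJ} remove the bias by keeping one of the two points in full precision. \citet{ZKCS} quantize blocks of features jointly by noise shaping and decode them blockwise. To our knowledge, $4-K^2$ has remained the smallest variance of an exactly unbiased inner-product estimator that stores one bit per feature for every point.

\subsection{Grothendieck Constants of Order Two}

The closest mathematical work is by \citet{Kr}, who proved that the Grothendieck constant of order two is $\sqrt2$. His proof writes $\cos(\theta-\theta')$ as $\sqrt2$ times an average of products $f(\theta)g(\theta')$ with $|f|,|g|\le1$. Applied to RFF, this gives variance $2-K^2$ if $u$ and $v$ are encoded by \emph{different} quantizers. To compare all pairs in a dataset, each point would then have to store both codes, which doubles the memory.

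We need $f=g$. This is the setting of the symmetric Grothendieck inequality of \citet{FL}, who bound its real constant in every dimension by $\sinh(\pi/2)\approx2.30$. We reuse Krivine's method of cancelling harmonics by dilations. The new step is to find functions for which that method loses nothing when $f=g$.

\subsection{Summary of Contributions}

Our main contribution is an unbiased one-bit scheme, signed stochastic quantization (SSQ), with variance $2-K^2$ (Theorem~\ref{thm:ssq}). It needs at most half the memory of one-bit StocQ for the same error. Theorem~\ref{thm:lower} gives the matching lower bound. It also shows that using more bits cannot improve the product of memory and worst-case variance. Theorem~\ref{thm:fixed} bounds the cost of making LM-RFF exactly unbiased, for any number of bits. Theorem~\ref{thm:all} shows that replacing RFF by other features gains little. Corollary~\ref{cor:groth} determines the symmetric Grothendieck constant of order two.

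\section{The Harmonics of a Quantized RFF}

For real $2\pi$-periodic functions $f,g$, let $\hat f(k)=\frac1{2\pi}\int_0^{2\pi}f(\theta)e^{-ik\theta}d\theta$, and let $\|f\|$ be the $L^2$ norm under the uniform law. Define
\[
W_0(f,g)=\hat f(0)\hat g(0),\qquad W_k(f,g)=2\operatorname{Re}\big[\hat f(k)\overline{\hat g(k)}\big]\quad(k\ge1).
\]
Then $\sum_k|W_k(f,g)|\le\|f\|\|g\|$. The autocorrelation of $f$ is
\[
R_f(\delta)=\frac1{2\pi}\int_0^{2\pi}f(\theta)f(\theta+\delta)\,d\theta=\sum_{k\ge0}W_k(f,f)\cos k\delta .
\]
The following expansion is known \citep{BRM,SJ}.

\begin{lemma}\label{lem:exp}
For bounded $f,g$, we have $\E[f(\theta_u)g(\theta_v)]=\sum_{k\ge0}W_k(f,g)K^{k^2}$.
\end{lemma}

We now fix the class of estimators. All maps in this paper are jointly measurable.

\begin{definition}\label{def:scheme}
A \emph{$b$-bit scheme} draws a shared random variable $\xi$, independent of $(w,\tau)$. It determines a real weight $c$, with $\E c^2<\infty$, and two possibly randomized quantizers $Q,Q'$ of the phase, each with at most $2^b$ real levels. When $b=1$ the levels are $\pm1$. For larger $b$ we absorb the scale into $c$, so that each quantizer has mean square $1$ on a uniform phase. The estimate from one feature is
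\[
c\,Q(\theta_u)Q'(\theta_v),
\]
where the two points are rounded independently. The scheme is \emph{symmetric} if $Q$ and $Q'$ are the same quantizer. It is \emph{fixed} if, in addition, this quantizer is deterministic given $\xi$.
\end{definition}

StocQ and the simple LM-RFF estimator are both schemes. We write $f(\theta)=\E[Q(\theta)\mid\xi]$ and $g(\theta)=\E[Q'(\theta)\mid\xi]$, and call these functions the \emph{profiles}. The law of the estimate depends on $\gamma,u,v$ only through $K$. We denote its variance by $V(K)$ and set $V_0=\liminf_{K\to0}V(K)$. An average of $m$ independent features has variance $V(K)/m$.

\begin{lemma}\label{lem:unb}
Suppose that, for one value of $\gamma$, a scheme has mean $K$ for all $\rho$ in some open interval. Then $\E[cW_1(f,g)]=1$, and $\E[cW_k(f,g)]=0$ for all $k\neq1$. Hence the scheme has mean $K$ for all $\gamma$ and $\rho$. Moreover, $V_0\ge\E c^2$, and $V(K)=\E c^2-K^2$ when $b=1$.
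\end{lemma}

We call such a scheme \emph{unbiased}. StocQ is unbiased because its profile has no higher harmonics. Lemma~\ref{lem:unb} only requires the higher harmonics to cancel on average, and negative weights make this possible.

\section{Unbiased Quantization Schemes for RFF}

\subsection{Cancelling Harmonics by Random Dilation}

The next lemma is a probabilistic form of the inversion used by \citet{Kr}.

\begin{lemma}\label{lem:inv}
Let $H(\delta)=\sum_{k\ge1}H_k\cos k\delta$ with $H_1>0$ and $\beta=\sum_{k\ge2}|H_k|/H_1\in(0,1)$. Draw $G\ge0$ with $P(G=j)=(1-\beta)\beta^j$. Draw $k_1,\dots,k_G\ge2$ independently, with probabilities proportional to $|H_k|$. Set
\[
N=\prod_{i=1}^Gk_i,\qquad\varepsilon=\prod_{i=1}^G(-\sign H_{k_i}).
\]
Then $\E[\varepsilon H(N\delta)]=\big(H_1-\sum_{k\ge2}|H_k|\big)\cos\delta$ for every $\delta$.
\end{lemma}

So we look for a signed mixture $H$ of autocorrelations that makes $H_1-\sum_{k\ge2}|H_k|$ large.

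\subsection{Signed Stochastic Quantization (SSQ)}

We use two profiles. Both are specified on $[0,\pi)$ and extended by $f(\theta+\pi)=-f(\theta)$. The first is a square wave whose edge is a jump followed by a ramp. With $x=4\theta/\pi$,
\begin{equation}\label{eq:fplus}
f_+(\theta)=\begin{cases}(-5+12x+12x^2-8x^3)/11,&0\le x\le1,\\ 1,&1<x<4.\end{cases}
\end{equation}
The cubic increases from $-5/11$ to $1$, so $|f_+|\le1$.

The second profile is random. Draw $(g_1,g_2,g_3)$ uniformly from the simplex $\{g_j\ge0,\ g_1+g_2+g_3=1\}$. Cut $[0,\pi)$ into consecutive intervals of lengths $\frac\pi4(1+g_j)$, and let $f_-$ equal $+1,-1,+1$ on them. Define
\begin{equation}\label{eq:H}
H(\delta)=\frac{121}{124}R_{f_+}(\delta)-\frac3{124}\E R_{f_-}(\delta)=\sum_{k\ \mathrm{odd}}H_k\cos k\delta .
\end{equation}

\begin{proposition}\label{prop:H}
For odd $k\geq1$, put $t=8/(k\pi)$, $C=\cos(k\pi/4)$ and $S=\sin(k\pi/4)$. Then
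\begin{equation}\label{eq:Hk}
H_k=\frac{18\,t^2}{31\pi^2k^2}\Big[-3C-2St+(6-2C)t^2-4St^3+2(1-C)t^4\Big].
\end{equation}
For every odd $k\ge3$, the numbers $H_k$ and $\cos(k\pi/4)$ have opposite signs. Furthermore,
\[
H_1-\sum_{k\ge3}|H_k|=\frac1{\sqrt2}.
\]
\end{proposition}

The profiles are chosen so that $R_{f_\pm}(\pi/4)=\pm\frac12$, the extreme values allowed by inequality (\ref{eq:chsh}) below. The jump and the end slope of $f_+$ cancel the two leading high-frequency terms of $f_-$. The curvature of the ramp then gives every remaining coefficient the required sign. Algorithm~\ref{alg:ssq} states the scheme. Numerically, $H_1\approx0.7405$. About $95\%$ of the features have $N=1$, and about $6.5\%$ have $\sigma=-1$.

\begin{algorithm}[h]
\textbf{For each feature, once for the whole dataset:}

\hspace{0.2in}Draw $w$ and $\tau$ as for RFF.

\hspace{0.2in}With probability $121/124$ set $(f,s)=(f_+,+1)$. Otherwise draw $f_-$ and set $(f,s)=(f_-,-1)$.

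\hspace{0.2in}Independently draw $(N,\varepsilon)$ as in Lemma~\ref{lem:inv}, using (\ref{eq:Hk}). Set $\sigma=s\varepsilon$.

\textbf{For each feature and each data point $u$, independently:}

\hspace{0.2in}Store $Q(\theta_u)=+1$ with probability $(1+f(N\theta_u))/2$, and $Q(\theta_u)=-1$ otherwise.
\caption{Signed stochastic quantization (SSQ)}\label{alg:ssq}
\end{algorithm}

\subsection{Signed Lloyd-Max Quantization (SLM)}

Let $z=\cos\theta$ with $\theta$ uniform, and let $D_b$ be the least value of $\E(z-q(z))^2$ over $2^b$-level quantizers $q$. A minimizer $q_b$ is the LM-RFF quantizer of \citet{LL}. We have $D_b\le D_1=\frac12-\frac4{\pi^2}<\frac14$. Apply Lemma~\ref{lem:inv} to the autocorrelation of
\[
f(\theta)=q_b(\cos\theta)\big/\sqrt{1/2-D_b}.
\]
The SLM scheme uses $Q(\theta)=f(N\theta)$ and $c=\varepsilon/(1-4D_b)$.

For $b=1$, SLM uses a better inversion. Let $\mu$ be the M\"obius function. Draw an odd $N$ with $P(N=n)=\pi^2|\mu(n)|/(12n^2)$, and take $Q(\theta)=\sign\cos N\theta$ and $c=\frac32\mu(N)$.

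Since $\cos N\theta$ is a Chebyshev polynomial in $\cos\theta$, SLM needs only the value of the RFF. SSQ needs the phase, which the encoder computes before taking the cosine.

\subsection{Quantized Kernel Estimators}

With $m$ independent features, every scheme gives the estimator $\frac1m\sum_ic_iQ_i(\theta_{u,i})Q_i'(\theta_{v,i})$. For SSQ this is
\begin{equation}\label{eq:est}
\hat K_{SSQ}(u,v)=\frac{\sqrt2}m\sum_{i=1}^m\sigma_i\,Q_i(\theta_{u,i})\,Q_i(\theta_{v,i}).
\end{equation}
To evaluate it, one takes the XOR of the two codes and one global mask, and counts bits. As with StocQ, it is meant for distinct data points, whose roundings are independent. The value $K(u,u)=1$ is known.

\section{Theoretical Analysis}

We first analyze SSQ and prove its optimality. We then turn to fixed quantizers and to arbitrary features. All proofs are in Appendix~\ref{app}.

\subsection{SSQ Estimator}

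\begin{theorem}[SSQ]\label{thm:ssq}
The variables of Algorithm~\ref{alg:ssq} satisfy, for all real $\alpha,\alpha'$,
\begin{equation}\label{eq:id}
\cos(\alpha-\alpha')=\sqrt2\,\E\big[\sigma\,f(N(\alpha+\tau))\,f(N(\alpha'+\tau))\big].
\end{equation}
Consequently, for every $\gamma>0$ and all $u\ne v$,
\[
\E[\hat K_{SSQ}]=K,\qquad Var[\hat K_{SSQ}]=\frac{2-K^2}m .
\]
\end{theorem}

The proof uses only that $\E\cos(\theta_u-\theta_v)=K$. It therefore applies to unnormalized data. It also applies to every continuous, real, positive definite shift-invariant kernel with unit diagonal, once the frequency is drawn from its spectral measure.

\subsection{Optimality}

\begin{theorem}[Lower bounds]\label{thm:lower}
Consider an unbiased $b$-bit scheme.
\begin{enumerate}
\item[(i)] If $b=1$, then $V(K)\ge2-K^2$ for every $K$, whether or not the scheme is symmetric.
\item[(ii)] If $b=1$, the scheme is symmetric and $c\ge0$, then $V(K)\ge4-K^2$ for every $K$.
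\item[(iii)] For every $b\ge1$, we have $b\,V_0\ge2$.
\end{enumerate}
\end{theorem}

Part (i) is an application of the CHSH inequality \citep{CHSH}. Together with Theorem~\ref{thm:ssq}, it shows that the minimum is exactly $2-K^2$, and that using one quantizer for all points costs nothing. Part (ii) shows that no symmetric scheme improves on one-bit StocQ without negative weights. By part (iii), with $B=mb$ bits per point the worst-case variance is at least $2/B$, which SSQ attains.

\subsection{Fixed Quantizers}

\begin{theorem}[SLM]\label{thm:fixed}
SLM is unbiased. The infimum $V_b^*$ of $V_0$ over unbiased fixed $b$-bit schemes satisfies
\[
\Big(\frac{1+2D_b}{1-2D_b}\Big)^2\le V_b^*\le\frac1{(1-4D_b)^2}.
\]
For $b=1$, SLM has $V(K)=\frac94-K^2$, and every unbiased fixed scheme has $V(K)\ge(\frac{\pi^2}4-1)^2-K^2$.
\end{theorem}

Both bounds are $1+8D_b+O(D_b^2)$. By Lemma~\ref{lem:exp}, the debiased variance of LM-RFF tends to $(1-2D_b)^{-2}=1+4D_b+O(D_b^2)$ as $K\to0$. So, to first order, actually removing the bias doubles the excess variance of a fixed quantizer. Also, since $(\pi^2/4-1)^2>2$, the rounding randomness in SSQ is necessary.

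\subsection{Arbitrary One-Bit Features}

So far each bit has been a function of one phase. We now allow any feature map.

\begin{theorem}[Arbitrary features]\label{thm:all}
There is an absolute constant $d_0$ such that the following holds when $\min(d,\gamma)\ge d_0$. Let $c$ be a random weight and $q:S^{d-1}\to[-1,1]$ a random function, with any joint law. Given $(c,q)$, let the points store independent bits $Y_u\in\{\pm1\}$ with means $q(u)$. If $\E[cY_uY_v]=K(u,v)$ for all $u\ne v$, then
\[
Var[cY_uY_v]\ge1.82-K(u,v)^2\qquad\text{for all }u\ne v .
\]
\end{theorem}

In this regime no choice of features lowers the worst-case variance of SSQ by more than about $9\%$. The proof tests the kernel against a projection minus a multiple of the identity, as \citet{Da} and \citet{Re} did for the Grothendieck constant. We bound this test by an integral inequality for approximate Laplace eigenfunctions (Lemma~\ref{lem:ang}). That lemma uses the quantity $\phi^2+|\nabla\phi|^2$, familiar from gradient estimates such as that of \citet{Mo}.

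\subsection{The Symmetric Grothendieck Constant of Order Two}

Following \citet{FL}, let $K_{\Gamma,1,2}$ be the least constant such that every real symmetric matrix $(a_{ij})$ satisfies
\[
\max_{x_i\in\mathbb R^2,\ \|x_i\|\le1}\Big|\sum_{i,j}a_{ij}\,x_i^Tx_j\Big|\le K_{\Gamma,1,2}\max_{y_i\in[-1,1]}\Big|\sum_{i,j}a_{ij}\,y_iy_j\Big| .
\]
Let $K_{\gamma,1,2}$ be the analogous constant for $\|x_i\|=1$ and $y_i=\pm1$. (This subscript is their notation and is unrelated to the kernel parameter.)

\begin{corollary}\label{cor:groth}
$K_{\Gamma,1,2}=\sqrt2$, whereas $1.467<\frac{\pi^2}4-1\le K_{\gamma,1,2}\le\frac32$.
\end{corollary}

For bipartite matrices the first statement is Krivine's theorem. The second shows that the two symmetric constants differ already in the plane.

\section{Numerical Comparison}

Table~\ref{tab} evaluates the variance formulas as $K\to0$, using $D_1\approx0.0947$ and the distortion $D_2\approx0.0209$ of the quantizer tabulated by \citet{LL}. A full-precision RFF has variance $1+K^4/2-K^2$, whose supremum is $1$. Two SSQ bits therefore have the same worst-case variance as one full-precision feature.

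\begin{table}[h]
\centering
\begin{tabular}{lcc}\toprule
&$b=1$&$b=2$\\\midrule
StocQ with uniform borders&4&1.27\\
SLM&2.25&1.19\\
Lower bound for fixed schemes&2.15&1.18\\
SSQ (optimal)&2&--\\\midrule
Debiased variance of LM-RFF (biased estimator)&1.52&1.09\\\bottomrule
\end{tabular}
\caption{Variance per feature as $K\to0$.}\label{tab}
\end{table}

\section{Conclusion}

The variance $4-K^2$ of unbiased one-bit RFF can be reduced to $2-K^2$, and no scheme does better. The gain requires negative weights, so the estimated kernel matrix need not be positive semidefinite. Our results concern kernel estimation, and we make no claim about test accuracy. The lower bounds are for weighted inner products, with levels $\pm1$ in the one-bit case, and do not cover nonlinear or blockwise decoding. Two constants remain open. For symmetric one-bit schemes that see only $\cos\theta$, the least $V_0$ lies in $[2,\frac94]$. For arbitrary features with large $d$ and $\gamma$, the corresponding constant lies in $[1.82,2]$.

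\appendix
\section{Proofs}\label{app}

\subsection{Lemma~\ref{lem:exp} \& Lemma~\ref{lem:unb}}

\begin{proof}(of Lemma~\ref{lem:exp})
Let $\delta=\gamma w^T(u-v)\sim N(0,2\gamma^2(1-\rho))$. By Parseval's identity, the average over $\tau$ is $\sum_{k\in\mathbb Z}\hat f(k)\overline{\hat g(k)}e^{ik\delta}$. This series converges absolutely, and $\E e^{ik\delta}=K^{k^2}$.
\end{proof}

\begin{proof}(of Lemma~\ref{lem:unb})
Jensen's inequality gives $\|f\|,\|g\|\le1$. So the mean is $\sum_k\E[cW_k]K^{k^2}$, a power series in $K$ with absolutely summable coefficients. It equals $K$ on an interval, which determines the coefficients.

For $b=1$, the square of the estimate is $c^2$, so $V(K)=\E c^2-K^2$. For general $b$, fix $\xi$. The functions $\E[Q(\theta)^2\mid\xi]$ and $\E[Q'(\theta)^2\mid\xi]$ of $\theta$ are bounded and have average $1$. By Lemma~\ref{lem:exp},
\begin{equation}\label{eq:lim}
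\E[Q(\theta_u)^2Q'(\theta_v)^2\mid\xi]\to1\qquad\text{as }K\to0 .
\end{equation}
Fatou's lemma now gives $V_0\ge\E c^2$.
\end{proof}

\subsection{Lemma~\ref{lem:inv}}

\begin{proof}
On bounded functions, define $(TF)(\delta)=\sum_{k\ge2}(H_k/H_1)F(k\delta)$. Its operator norm is at most $\beta<1$, and $H=H_1(I+T)\cos$. Conditionally on $G=j$, the mean of $\varepsilon H(N\delta)$ is $((-T/\beta)^jH)(\delta)$. Hence
\[
\E[\varepsilon H(N\,\cdot)]=(1-\beta)\sum_{j\ge0}(-T)^jH=(1-\beta)(I+T)^{-1}H=(1-\beta)H_1\cos .\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:H}}

\begin{proof}
Let $f$ have bounded variation and satisfy $f(\theta+\pi)=-f(\theta)$. Its even harmonics vanish. For odd $k$, integration by parts gives
\begin{equation}\label{eq:Z}
W_k(f,f)=\frac8{\pi^2k^2}|Z_k(f)|^2,\qquad Z_k(f)=\frac12\int_{[0,\pi)}e^{-ik\theta}\,df(\theta).
\end{equation}
Put $\kappa=k\pi/4=2/t$, so that $k\theta=\kappa x$, $C=\cos\kappa$ and $S=\sin\kappa$. Note that $C^2=S^2=\frac12$, $\cos2\kappa=0$ and $e^{4i\kappa}=-1$.

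\medskip\noindent\emph{The profile $f_-$.}
Let $\ell_j=1+g_j$, so $\ell_1+\ell_2+\ell_3=4$. Then $Z_k(f_-)=1-e^{-i\kappa\ell_1}+e^{-i\kappa(\ell_1+\ell_2)}$. Since $\cos\kappa(\ell_1+\ell_2)=-\cos\kappa\ell_3$, we have $|Z_k(f_-)|^2=3-2\sum_j\cos\kappa\ell_j$. Each $g_j$ has density $2(1-g)$ on $[0,1]$, and
\[
\int_0^12(1-g)\cos\big(\kappa(1+g)\big)\,dg=-\frac{2S}\kappa+\frac{2(C-\cos2\kappa)}{\kappa^2}.
\]
Therefore
\begin{equation}\label{eq:minus}
\tfrac13\E|Z_k(f_-)|^2=1+2St-Ct^2 .
\end{equation}

\noindent\emph{The profile $f_+$.}
At $x=0$ this profile jumps from $-1$ to $-5/11$. So $\frac{11}6\,df_+$ consists of a unit atom at $x=0$ and the density $2+4x(1-x)$ on $[0,1]$. Put $y=\kappa/2=1/t$ and substitute $x=(1+s)/2$. We get $\frac{11}3Z_k(f_+)=1+e^{-iy}U$, where
\[
U=\int_0^1(3-s^2)\cos(ys)\,ds=2(t+t^3)\sin y-2t^2\cos y .
\]
Using $2\sin y\cos y=S$, $2\cos^2y=1+C$ and $2\sin^2y=1-C$,
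\begin{align*}
\tfrac{121}9|Z_k(f_+)|^2&=1+2U\cos y+U^2\\
&=1+2S(t+t^3)-2(1+C)t^2\\
&\qquad+2(1-C)(t+t^3)^2-4St^2(t+t^3)+2(1+C)t^4 .
\end{align*}
When we subtract (\ref{eq:minus}), the constant and linear terms cancel. What remains is $t^2e_k$, with
\[
e_k=-3C-2St+(6-2C)t^2-4St^3+2(1-C)t^4 .
\]
By (\ref{eq:H}) and (\ref{eq:Z}), $H_k=\frac9{124}\cdot\frac8{\pi^2k^2}\,t^2e_k$, which is (\ref{eq:Hk}).

\medskip\noindent\emph{Signs.}
Let $k\ge3$. If $C=-1/\sqrt2$, then $t\le8/(3\pi)<1$ and
\[
e_k\ge\big(3/\sqrt2-\sqrt2\,t\big)+t^2\big(6-2\sqrt2\,t\big)>0 .
\]
If $C=1/\sqrt2$, then $k\ge7$ and $t<0.37$, so
\begin{align*}
e_k&\le-3/\sqrt2+\sqrt2\,t+(6-\sqrt2)t^2+2\sqrt2\,t^3+(2-\sqrt2)t^4\\
&<-2.12+0.53+0.63+0.15+0.02<0 .
\end{align*}
It follows that $H(\pi/4)=\big(H_1-\sum_{k\ge3}|H_k|\big)/\sqrt2$.

\medskip\noindent\emph{The value at $\pi/4$.}
View the profiles as functions of $x$. Then $R_f(\pi/4)=\frac14\int_0^4f(x)f(x+1)\,dx$. For $f_+$, the integrand is $f_+(x)$ on $(0,1)$, is $1$ on $(1,3)$, and is $-f_+(x-3)$ on $(3,4)$. Hence $R_{f_+}(\pi/4)=\frac12$.

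The sign changes of $f_-$ are at least $1$ apart, and there are three of them per length $4$. So its integrand is $-1$ on a set of length $3$ and $+1$ elsewhere, and $R_{f_-}(\pi/4)=-\frac12$. By (\ref{eq:H}), $H(\pi/4)=\frac12$, which proves the last claim.
\end{proof}

\subsection{Theorem~\ref{thm:ssq}}

\begin{proof}
Given $N$, the variable $N\tau$ is uniform modulo $2\pi$. We average over $\tau$, then over $(f,s)$, and then over $(N,\varepsilon)$. With $\delta=\alpha-\alpha'$, Lemma~\ref{lem:inv} and Proposition~\ref{prop:H} give
\[
\E\big[\sigma f(N(\alpha+\tau))f(N(\alpha'+\tau))\big]=\E[s\varepsilon R_f(N\delta)]=\E[\varepsilon H(N\delta)]=\frac{\cos\delta}{\sqrt2}.
\]
This is (\ref{eq:id}). Now condition on $w$, and take $\alpha=\gamma w^Tu$ and $\alpha'=\gamma w^Tv$. The two roundings are independent, so $\sqrt2\,\sigma Q(\theta_u)Q(\theta_v)$ has mean $\E\cos(\gamma w^T(u-v))=K$. Its square is always $2$, so its variance is $2-K^2$. The estimator (\ref{eq:est}) averages $m$ independent copies.
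\end{proof}

\subsection{Theorem~\ref{thm:lower}}

\begin{proof}
(i) Let $f_o(\theta)=(f(\theta)-f(\theta+\pi))/2$, and define $g_o$ likewise. These functions keep exactly the odd harmonics of $f$ and $g$, and are bounded by $1$. Write $g^\pm(\theta)=g_o(\theta\pm\pi/4)$. For uniform $\theta$,
\[
\mathcal B:=\sum_{k\ \mathrm{odd}}W_k(f,g)\cos\frac{k\pi}4=\frac12\E_\theta\big[f_o\,(g^++g^-)\big].
\]
Shifting $\theta$ by $\pi/2$ turns $g^++g^-$ into $g^+-g^-$. Hence
\begin{equation}\label{eq:chsh}
|\mathcal B|\le\frac14\E_\theta\big[|g^++g^-|+|g^+-g^-|\big]=\frac12\E_\theta\max(|g^+|,|g^-|)\le\frac12 .
\end{equation}
Lemma~\ref{lem:unb} gives $\E[c\mathcal B]=1/\sqrt2$. So $\E|c|\ge\sqrt2$, and $V(K)=\E c^2-K^2\ge2-K^2$.

(ii) Here $cW_k(f,f)\ge0$, and its mean is zero for $k\ne1$. So, almost surely on $\{c>0\}$, the profile agrees almost everywhere with a sinusoid of frequency one and amplitude at most $1$. Then $W_1\le\frac12$, and $1=\E[cW_1]\le\frac12\E c$. Thus $\E c^2\ge4$.

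(iii) The case $b=1$ follows from (i). For $b\ge2$, use $1=\E[cW_1]\le\E|c|$, which gives $V_0\ge\E c^2\ge1$.
\end{proof}

\subsection{Theorem~\ref{thm:fixed}}

\begin{proof}
\emph{Lower bound.} In a fixed scheme, $f=Q$ has at most $2^b$ values, and $\sum_kW_k=\|f\|^2=1$. Its first harmonic is $\sqrt{2W_1}\cos(\theta-\theta_0)$ for some $\theta_0$. Rounding to the nearest level is optimal for any given set of levels, so
\[
D_b\le\min_{a\in\mathbb R}\|\cos(\cdot-\theta_0)-af\|^2=\frac{1-W_1}2 .
\]
Thus $0\le W_1\le1-2D_b$. Summing the identities of Lemma~\ref{lem:unb} over $k$ gives $\E c=1$. Therefore
\[
\tfrac12+D_b=\E\big[c\big(W_1-(\tfrac12-D_b)\big)\big]\le(\tfrac12-D_b)\,\E|c| .
\]
Both lower bounds now follow from Lemma~\ref{lem:unb}, because $(1+2D_1)/(1-2D_1)=\pi^2/4-1$.

\emph{Upper bound.} Each level of $q_b$ is the conditional mean of $z$ on its cell. Hence $\E q_b(z)=0$ and $\E[zq_b(z)]=\E q_b(z)^2=\frac12-D_b$. The function $f$ in SLM therefore has $\|f\|=1$, $W_0=0$, $W_1=1-2D_b$ and $\sum_{k\ge2}W_k=2D_b$. Lemma~\ref{lem:inv} gives $\E[\varepsilon R_f(N\delta)]=(1-4D_b)\cos\delta$, so the scheme is unbiased. Since $f$ is bounded, (\ref{eq:lim}) and dominated convergence give $V_0=(1-4D_b)^{-2}$.

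\emph{One bit.} The law of $N$ has total mass one, since
\[
\sum_{n\ \mathrm{odd}}\frac{|\mu(n)|}{n^2}=\frac45\cdot\frac{\zeta(2)}{\zeta(4)}=\frac{12}{\pi^2}.
\]
For $f=\sign\cos$ we have $R_f(\delta)=\frac8{\pi^2}\sum_{k\ \mathrm{odd}}k^{-2}\cos k\delta$. Grouping the terms by $j=nk$,
\begin{equation}\label{eq:mob}
\frac32\E[\mu(N)R_f(N\delta)]=\sum_{j\ \mathrm{odd}}\frac{\cos j\delta}{j^2}\sum_{n\mid j}\mu(n)=\cos\delta .
\end{equation}
So the scheme is unbiased, and $c^2=\frac94$.
\end{proof}

\subsection{Theorem~\ref{thm:all}}

In this subsection, integrals over a sphere use the uniform probability measure, and $\Delta$ is the Laplace--Beltrami operator.

\begin{lemma}\label{lem:ang}
Let $\psi:[0,\pi]\to\mathbb R$ have a Lipschitz derivative and satisfy $\psi(\pi-\vartheta)=\psi(\vartheta)$, $\psi'(0)=0$ and $\int_0^\pi\psi=0$. Suppose that
\[
J(\vartheta):=\psi'(\vartheta)+\int_0^\vartheta\psi\ \ge0\qquad\text{on }[0,\pi/2].
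\]
Let $\phi$ be a polynomial that is nonconstant on a round sphere of any radius and positive dimension. Write $(\phi,|\nabla\phi|)=(L\cos\vartheta,L\sin\vartheta)$ with $L\ge0$ and $\vartheta\in[0,\pi]$, and put $r=\Delta\phi+\phi$. Then
\[
\int L\,\psi(\vartheta)\ge-C_\psi\int\big(|r|+|\nabla r|\big),
\]
where $C_\psi$ depends only on $\psi$.
\end{lemma}

\begin{proof}
Define three functions of $\vartheta$:
\[
M=\frac1{\sin^2\vartheta}\int_0^\vartheta J\sin^2,\qquad A=\int_{\pi/2}^\vartheta M\,\frac{1+\cos^2}{\sin},\qquad B=\int_0^\vartheta M\cos .
\]
The function $J$ is odd about $\pi/2$, and is $O(\vartheta)$ at $0$. Hence $M$ and $B$ are nonnegative and even about $\pi/2$, while $A$ is odd about $\pi/2$. Also $M=O(\sin^2\vartheta)$ and $B=O(\sin^3\vartheta)$, so $A$ and $B/\sin\vartheta$ are Lipschitz on $[0,\pi]$.

We claim that
\begin{equation}\label{eq:psi}
\psi=M+A\cos\vartheta+B\sin\vartheta .
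\end{equation}
Call the right side $\tilde\psi$, and put $F=B\cos\vartheta-A\sin\vartheta$. Since $M'+2M\cot\vartheta=J$, differentiation gives $\tilde\psi'=J+F$ and $F'=-\tilde\psi$, and we have $F(0)=0$. So $e=\tilde\psi-\psi$ satisfies $e'+\int_0^\vartheta e=0$, which forces $e=e(0)\cos\vartheta$. As $e$ is even about $\pi/2$, it vanishes.

Let $p=|\nabla\phi|$. We may assume that $L>0$ everywhere. Indeed, by Sard's theorem this holds after adding a suitable arbitrarily small constant to $\phi$, and both sides of the inequality are continuous in that constant. The vector field
\[
X=A(\vartheta)\nabla\phi+B(\vartheta)\nabla p=A(\vartheta)\nabla\phi+\frac{B(\vartheta)}{2L\sin\vartheta}\nabla(p^2)
\]
is then Lipschitz, so $\int\operatorname{div}X=0$.

The set $\{p=0\}$ has measure zero by analyticity, and we compute outside it. The sphere has nonnegative Ricci curvature, and $|\nabla p|\le|\nabla^2\phi|$. Bochner's formula therefore gives $p\,\Delta p\ge\nabla\phi\cdot\nabla\Delta\phi$, and hence
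\[
\Delta p\ge-p-|\nabla r| .
\]
Put $\nu=\nabla\phi/p$ and $\omega=\cos\vartheta\,\nabla p/L$. Then $\nabla\vartheta=\omega-\sin^2\vartheta\,\nu$, and
\begin{align*}
(A'\nabla\phi+B'\nabla p)\cdot\nabla\vartheta
&=LM\big(\omega+(1+\cos^2\vartheta)\nu\big)\cdot\big(\omega-\sin^2\vartheta\,\nu\big)\\
&=LM\big(|\omega+\cos^2\vartheta\,\nu|^2-1\big)\ge-LM .
\end{align*}
Using $B\ge0$ and (\ref{eq:psi}), we obtain
\[
\operatorname{div}X\ge A(r-\phi)-B(p+|\nabla r|)-LM\ge-L\psi(\vartheta)-C_\psi\big(|r|+|\nabla r|\big),
\]
with $C_\psi=\max(\|A\|_\infty,\|B\|_\infty)$. Integrating proves the lemma.
\end{proof}

\begin{proof}(of Theorem~\ref{thm:all})
The variance is $\E c^2-K^2$. We may assume $\E c^2<\infty$, and it suffices to show $(\E|c|)^2\ge1.82$.

\medskip\noindent\emph{Step 1: the spectrum of the kernel.}
Put $n=d-1$. Expand $K(u,v)=\sum_j\pi_j\varphi_j(u)\varphi_j(v)$ in orthonormal spherical harmonics, with $-\Delta\varphi_j=\ell_j\varphi_j$. Then $\pi_j\ge0$ and $\sum_j\pi_j=1$. On functions of $\rho$, the operator $\Delta$ acts as $(1-\rho^2)\partial_\rho^2-n\rho\,\partial_\rho$. Apply it once and twice to $e^{-\gamma^2(1-\rho)}$, set $u=v$, and integrate. This gives
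\[
\sum_j\pi_j\ell_j=n\gamma^2,\qquad\sum_j\pi_j\ell_j^2=n(n+2)\gamma^4+n^2\gamma^2 .
\]
Rescale the sphere to radius $\gamma\sqrt n$. Under the weights $\pi_j$, the eigenvalues then have mean $1$ and variance $2/n+1/\gamma^2$. Set $\delta=(2/n+1/\gamma^2)^{1/3}$, and take $d_0$ large enough that $\delta<1$. Let $I$ be the set of $j$ whose rescaled eigenvalue lies in $[1-\delta,1+\delta]$, and let $P$ be the projection onto these harmonics. Chebyshev's inequality gives $\sum_{j\in I}\pi_j\ge1-\delta$.

Unbiasedness says that $K(u,v)=\E[c\,q(u)q(v)]$ almost everywhere, so $\pi_j=\E[c\langle q,\varphi_j\rangle^2]$. Summing over $j\in I$ and over all $j$, we get for every $\lambda$
\begin{equation}\label{eq:tr}
\E\big[c\,(\|Pq\|^2-\lambda\|q\|^2)\big]\ge1-\delta-\lambda .
\end{equation}

\noindent\emph{Step 2: the angular function.}
Take $a=0.3262$ and $\lambda=4a^2$, and define
\[
\eta(\vartheta)=\max_{|y|\le1}\Big\{y\cos\vartheta-a\sqrt{2(1+y^2)}\Big\}
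=\begin{cases}|\cos\vartheta|-2a,&|\cos\vartheta|\ge a,\\-\sqrt{2a^2-\cos^2\vartheta},&|\cos\vartheta|\le a.\end{cases}
\]
This function has a Lipschitz derivative, with $\eta'(0)=0$. Its mean on $[0,\pi]$ is
\[
\bar\eta=\frac2\pi-2a+\frac2\pi\int_0^a\frac{2a-x-\sqrt{2a^2-x^2}}{\sqrt{1-x^2}}\,dx .
\]
The numerator is nonnegative and has integral $a^2(1-\pi/4)$. Hence
\[
-2a<\bar\eta\le\frac2\pi-2a+\Big(\frac2\pi-\frac12\Big)\frac{a^2}{\sqrt{1-a^2}}<0.6367-0.6524+0.0154<0 .
\]
Let $\psi=\bar\eta-\eta$. Then $J(0)=J(\pi/2)=0$ and $J'=\bar\eta-(\eta+\eta'')$. On $[0,\pi/2]$,
\[
\eta+\eta''=\begin{cases}-2a,&\cos\vartheta>a,\\ 2a^2(1-2a^2)(2a^2-\cos^2\vartheta)^{-3/2},&\cos\vartheta<a.\end{cases}
\]
So $J$ first increases and then decreases. Thus $J\ge0$ on $[0,\pi/2]$, and Lemma~\ref{lem:ang} applies to $\psi$.

\medskip\noindent\emph{Step 3: a bound for one feature.}
Fix $q$ with $|q|\le1$. We show that, for an absolute constant $C_0$,
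\begin{equation}\label{eq:one}
\big|\,\|Pq\|^2-\lambda\|q\|^2\big|\le\lambda+C_0\delta .
\end{equation}
The expression inside the absolute value is at least $-\lambda$, so only an upper bound is needed. We may assume that $\phi=Pq\ne0$. Then $\phi$ is a polynomial, and it is nonconstant because $\delta<1$. Since $\|\phi\|\le1$, the definition of $P$ gives
\[
\|r\|\le\delta,\qquad\|\nabla r\|\le2\delta,\qquad\int\phi^2\ge\frac12\int L^2-\frac\delta2 .
\]
By the AM--GM inequality, $\frac12L^2+\lambda(1+q^2)\ge2La\sqrt{2(1+q^2)}$. Therefore
\begin{align*}
\|Pq\|^2-\lambda\|q\|^2&=\int\big(2q\phi-\phi^2-\lambda q^2\big)\\
&\le\lambda+\frac\delta2+\int\Big(2qL\cos\vartheta-\frac12L^2-\lambda(1+q^2)\Big)\\
&\le\lambda+\frac\delta2+2\int L\,\eta(\vartheta).
\end{align*}
Lemma~\ref{lem:ang} and $\bar\eta<0$ give $\int L\eta\le\bar\eta\int L+3C_\psi\delta\le3C_\psi\delta$. This proves (\ref{eq:one}).

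Combining (\ref{eq:tr}) and (\ref{eq:one}) yields $\E|c|\ge(1-\lambda-\delta)/(\lambda+C_0\delta)$. Since $(1/\lambda-1)^2>1.821$, the theorem follows once $d_0$ is large enough.
\end{proof}

\subsection{Corollary~\ref{cor:groth}}

\begin{proof}
Write $x_i=r_i(\cos\alpha_i,\sin\alpha_i)$ with $0\le r_i\le1$, and set $y_i=r_if(N(\alpha_i+\tau))\in[-1,1]$. By (\ref{eq:id}), $x_i^Tx_j=\sqrt2\,\E[\sigma y_iy_j]$ for all $i,j$, including $i=j$. Hence $K_{\Gamma,1,2}\le\sqrt2$. Conversely, the form $y_1y_3+y_1y_4+y_2y_3-y_2y_4$ is at most $2$ in absolute value on $[-1,1]^4$. Its vector version equals $2\sqrt2$ at the unit vectors with angles $0,\frac\pi2,\frac\pi4,-\frac\pi4$.

The same argument, with (\ref{eq:mob}) in place of (\ref{eq:id}), gives $K_{\gamma,1,2}\le\frac32$. For the lower bound, take $\alpha_j=2\pi j/n$ for $j=1,\dots,n$, with $n\ge3$, and
\[
a_{ij}=\frac2{n^2}\cos(\alpha_i-\alpha_j)-\frac4{\pi^2n}\mathbf 1\{i=j\}.
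\]
The unit vectors with angles $\alpha_j$ give the value $1-4/\pi^2$. Signs $y_j$ give $2\big|\frac1n\sum_jy_je^{i\alpha_j}\big|^2-4/\pi^2$. The modulus here is at most $\max_\alpha\frac1n\sum_j|\cos(\alpha_j-\alpha)|=2/\pi+O(1/n)$. So the value on signs is at most $4/\pi^2+O(1/n)$ in absolute value. Letting $n\to\infty$ gives $K_{\gamma,1,2}\ge\pi^2/4-1$.
\end{proof}

\end{document}
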